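\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LS}{G_{\mathrm{LS}}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\Xc}{X_{\mathrm{corr}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Maximal Rank Sum-of-Squares in Super-Resolution:\\
Limits on Separation and Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a measure on the circle with $s$ atoms at mutual distance at least $\Delta$,
observed through $N$ consecutive Fourier coefficients. Let $\eta_D$ be the interpolant of its
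signs built from the Dirichlet kernel and its derivative. Cosse proposed to obtain a maximal
rank Gram matrix of $1-|\eta_D|^2$ by adding a least squares correction to a projector, and
gave a conditional argument for $N\Delta\gtrsim s^2$ up to logarithms. We show that the
threshold of this construction is of order $s$. It succeeds for every measure when
$N\Delta\ge Cs$, and it gives a negative eigenvalue for some positive measure when
$C\le N\Delta\le cs$. The obstruction affects all Gram matrices: for $N\Delta\ge C\log s$,
their best condition number is, in the worst case, of order $1+s/(N\Delta)$. Changing the
certificate removes the obstruction, and gives a condition number $1+O((N\Delta)^{-1/2})$ for
every $s$ once $N\Delta\ge C$. For $N\Delta\ge C_\varepsilon\log s$ we find the exact cost of
this change. A relative increase of $(1+\varepsilon)/(N\Delta)$ in the energy of the certificate
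always allows condition number at most $2$, while with $(1-\varepsilon)/(N\Delta)$ the worst
case remains at least $c_\varepsilon s/(N\Delta)$. The lower bounds assume $s\Delta\le1/2$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We consider the recovery of a complex measure $\mu=\sum_{j=1}^s\alpha_j\delta_{\tau_j}$ on
$\mathbb R/\mathbb Z$ from its Fourier coefficients at the frequencies
$\Omega=\{-n,\dots,n\}$. Throughout, $s\ge2$ and the support $S=\{\tau_j\}$ is
\emph{$\Delta$-separated}, meaning that its points are at distance at least $\Delta$ on the
circle. We write
\[
N=2n+1,\qquad L=N\Delta,\qquad \sigma_j=\alpha_j/|\alpha_j|,\qquad e(\theta)=e^{2\pi i\theta}.
\]
A \emph{certificate} is a trigonometric polynomial $\eta$ with spectrum in $\Omega$ such that
$\eta(\tau_j)=\sigma_j$ and $|\eta|<1$ outside $S$. If one exists, total variation minimization
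recovers $\mu$ \cite{CFG}.

The semidefinite form of this program replaces the inequality $|\eta|\le1$ by a matrix. Identify
a polynomial with its vector of coefficients, put $\psi(\theta)=(e(-k\theta))_{k\in\Omega}$, and
define
\[
\T(X)(\theta)=\psi(\theta)^*X\psi(\theta)=\sum_{k,l\in\Omega}X_{kl}\,e((k-l)\theta),
\qquad\text{so that}\qquad \T(fg^*)=f\bar g .
\]
A \emph{Gram matrix} for $\eta$ is a matrix $G\succeq0$ with $\T(G)=1-|\eta|^2$. It annihilates
$U=[\psi(\tau_1),\dots,\psi(\tau_s)]$, so its rank is at most $N-s$. With eigenvalues in
decreasing order, we set
\[
\kappa(\eta)=\inf\bigl\{\lambda_1(G)/\lambda_{N-s}(G)\;:\;G\text{ is a Gram matrix for }\eta\bigr\}
\in[1,\infty].
\]

Cosse \cite{Cosse} asked for an explicit Gram matrix of rank $N-s$, obtained without the
Fej\'er--Riesz theorem, as a step towards the analysis of compressed semidefinite programs.
His candidate certificate $\eta_D$ is the combination of the translates to $S$ of the Dirichlet
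kernel and its derivative that satisfies
\begin{equation}\label{eq:hermite}
\eta(\tau_j)=\sigma_j,\qquad \eta'(\tau_j)=0\qquad(1\le j\le s).
\end{equation}
Equivalently, $\eta_D$ is the solution of \eqref{eq:hermite} with the least energy
$\|\eta\|_2^2$. Let $P$ be the orthogonal projector onto the range of $U$, and put
$P^\perp=\Id-P$, $q=\T(P)/N$ and $q^\perp=1-q$. His candidate Gram matrix is
\begin{equation}\label{eq:LS}
\LS=\frac1NP^\perp+\Xc,\qquad
\Xc=\operatorname{argmin}\bigl\{\|X\|_F:\ \T(P^\perp XP^\perp)=\perr\bigr\},
\end{equation}
where $\perr=1-|\eta_D|^2-q^\perp$. (We normalize by the order $N$ of the matrix.) For $L$
above an absolute constant, $\eta_D$ and $\LS$ are well defined and $\LS$ is Hermitian, as we
check below. The argument in \cite{Cosse} that $\LS\succeq0$ needs $L\gtrsim s^2$ up to
logarithms. It also assumes a singular value bound for a matrix of order about $10^{10}$, which
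is supported there by computations at smaller sizes.

We determine how far this can be improved: for the matrix $\LS$, for all Gram matrices of
$\eta_D$, and for other certificates. Below, $C$ is a sufficiently large absolute constant and
$c>0$ a sufficiently small one. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants
unless stated otherwise, and $\|\cdot\|$ is the operator norm. Upper bounds hold for every
$\Delta$-separated support with $s$ points and every choice of signs. In lower bounds, $n$, $s$
and $\Delta$ are given, and the measure has $s$ atoms and is $\Delta$-separated.

\begin{theorem}[The least squares matrix]\label{thm:LS}\leavevmode
\begin{enumerate}
\item[(i)] If $L\ge Cs$, then $\LS$ is a Gram matrix of rank $N-s$, and
$\|N\LS-P^\perp\|_F\lesssim(s+\sqrt{s\log L})/L$.
\item[(ii)] If $C\le L\le cs$ and $s\Delta\le1/2$, there is a positive measure for which $\LS$
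has a negative eigenvalue.
\end{enumerate}
\end{theorem}

In the range $C\log s\le L\le cs$, the next theorem shows that $\eta_D$ is a certificate and has
Gram matrices of maximal rank, although none of them need be close to $P^\perp/N$.

\begin{theorem}[All Gram matrices]\label{thm:gram}
Let $L\ge C\log s$.
\begin{enumerate}
\item[(i)] The polynomial $\eta_D$ is a certificate and $\kappa(\eta_D)\lesssim1+s/L$. More
precisely, it has a Gram matrix $G'+gg^*$ of rank $N-s$ with
\[
\|NG'-P^\perp\|\lesssim\frac{\log s}{L}+\frac1{\sqrt L},\qquad N\|g\|_2^2\lesssim\frac sL .
\]
\item[(ii)] If $s\Delta\le1/2$, there is a positive measure for which
$\kappa(\eta_D)\gtrsim1+s/L$.
\end{enumerate}
\end{theorem}

To compare other certificates with $\eta_D$ we use the relative excess of energy
$\exc(\eta)=\|\eta\|_2^2/\|\eta_D\|_2^2-1$. The worst case conditioning has a sharp transition
at $\exc(\eta)=1/L$.

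\begin{theorem}[All certificates]\label{thm:cert}
For each $0<\varepsilon<1$ there are $C_\varepsilon,c_\varepsilon>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $L\ge C$, there is a certificate $\eta$ with $\exc(\eta)\lesssim1/L$ which has a
Gram matrix $G$ of rank $N-s$ with $\|NG-P^\perp\|\lesssim L^{-1/2}$. In particular
$\kappa(\eta)=1+O(L^{-1/2})$.
\item[(ii)] If $L\ge C_\varepsilon\log s$, there is a certificate $\eta$ with
$\exc(\eta)\le(1+\varepsilon)/L$ and $\kappa(\eta)\le2$.
\item[(iii)] If $L\ge C_\varepsilon$ and $s\Delta\le1/2$, there is a positive measure for which
every certificate $\eta$ with $\exc(\eta)\le(1-\varepsilon)/L$ satisfies
$\kappa(\eta)\ge c_\varepsilon s/L$.
\end{enumerate}
\end{theorem}

The hypothesis $L\ge C$ in (i) has the optimal order, because by Bernstein's inequality no
certificate exists for two opposite signs at distance less than $1/(\pi n)$. All our Gram
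matrices are constructed by linear algebra, without spectral factorization or numerical input.
We do not determine the best constants in Theorems~\ref{thm:LS} and~\ref{thm:gram}.

One example shows the obstruction. Take $s$ equally spaced positive atoms and $n=ms$, so that
$L\approx2m$. Then $\eta_D(\theta)=(2m+1)^{-1}\sum_{|k|\le m}e(ks\theta)$. The coefficient of
$\T(G)$ at frequency $2n$ is the single entry $G_{n,-n}$, which must therefore equal
$-(2m+1)^{-2}$. This is about $s/L$ times the norm of $P^\perp/N$.

\subsection{Related work}

Cand\`es and Fernandez-Granda \cite{CFG} built certificates at separation $2/n$ from a kernel
with a smooth frequency cutoff. Smoothing the cutoff is also how we change the certificate in
Theorem~\ref{thm:cert}; what is new there is the control of the Gram matrix and the exact cost
in energy. The polynomial $\eta_D$ is the vanishing derivatives pre-certificate of Duval and
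Peyr\'e \cite{DP}. For real signs they show that, when it is a certificate, it is the
certificate of least norm and the limit of the dual solutions of the Beurling LASSO as the
regularization tends to zero. In that case Theorem~\ref{thm:gram} concerns the certificate that
regularization selects.

Semidefinite programs of reduced size were proposed by Ferreira Da Costa and Dai \cite{FD}, and
studied for positive sources by Ferreira Da Costa and Chi \cite{FC}. Our results concern the full
set of frequencies. The ansatz \eqref{eq:LS}, the norm $\|\cdot\|_W$ used below, and the
condition $L\gtrsim\log s$ for $\eta_D$ to be a certificate are from \cite{Cosse}. That paper is
the closest earlier work, and we know of no earlier lower bound for its construction or for
$\kappa$. The question is a quantitative one: if $1-|\eta|^2\ge\delta q^\perp$ for some
$\delta>0$, then Fej\'er--Riesz applied to the difference already gives a Gram matrix of rank
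$N-s$, but its condition number can be of order $N$.

The one result we quote is the Hilbert inequality of Montgomery and Vaughan \cite{MV}. The
Vandermonde bounds that follow from it are familiar in super-resolution from the work of Moitra
\cite{Moitra}. Lemma~\ref{lem:lift} uses the displacement structure of Toeplitz matrices
\cite{KKM}. Testing against geometric sequences, and splitting a symbol dyadically towards the
edge of the band, are ideas from the study of trace class Hankel and truncated Toeplitz
operators by Peller \cite{Peller} and Rochberg \cite{Rochberg}.

\section{Proof of Theorems~\ref{thm:LS}, \ref{thm:gram} and~\ref{thm:cert}}

\subsection{Ansatz}

We always assume that $L$ exceeds a large constant. For a polynomial, $\|f\|_2$ and
$\|f\|_\infty$ are norms on the circle. For a vector or a sequence, $|\cdot|_p$ is the $\ell^p$
norm. Sequences are extended by zero to $\mathbb Z$, and $(\nabla\omega)_k=\omega_k-\omega_{k-1}$.
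We write $Z$ for multiplication by $z=e(\theta)$, and we put $z_j=e(\tau_j)$ and
$\Lambda=\diag(z_j)$. Note that $U^*f=(f(\tau_j))_j$.

By \cite[Theorem 1]{MV}, the matrix with zero diagonal and entries
$1/\sin\pi(\tau_j-\tau_{j'})$ has norm at most $1/\Delta$. Let $Q$ have zero diagonal and
entries $1/(z_j-z_{j'})$. For an interval $J$ of integers, let $U_J$ have entries $z_j^{-k}$ in
the rows $k\in J$ and zero in the other rows. Then
\begin{equation}\label{eq:sieve}
\|Q\|\le\frac1{2\Delta},\qquad \bigl\|U_J^*U_J-|J|\,\Id\bigr\|\le\frac1\Delta,\qquad
\Bigl\|\frac1NUU^*-P\Bigr\|\le\frac1L .
\end{equation}
The second bound follows from the first: summing the geometric series writes the off-diagonal
part of $U_J^*U_J$ as a difference of two copies of $Q$ multiplied by diagonal unitaries. The
third is the case $J=\Omega$.

Put $\vartheta_k=\sqrt{12}\,k/N$ for $k\in\Omega$, and $V=[U,\diag(\vartheta)U]$. Condition
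\eqref{eq:hermite} reads $V^*\eta=\gamma_0$, where $\gamma_0=(\sigma,0)\in\mathbb C^{2s}$. For a
real sequence $\omega$ on $\Omega$ define
\[
\Phi_\omega=\frac1N\diag(\omega)V,\qquad \Gamma_\omega=V^*\Phi_\omega .
\]
We use the constant window $\omega=1$ and a trapezoidal window. Fix $\lambda>0$ with
$\lambda/\Delta\ge8$, let $\ell$ be the power of two in $[\lambda/\Delta,2\lambda/\Delta)$, and set
\[
w_k=\min\Bigl\{1,\max\Bigl\{0,\frac{n-|k|}{\ell}-1\Bigr\}\Bigr\},\qquad
w_k^\pm=(1-w_k)\mathbf 1_{\pm k>0}\qquad(k\in\Omega).
\]
In estimates that involve $w$, $w^\pm$ or $\ell$, the constants and the lower bound on $L$ may
depend on $\lambda$. In particular we assume $4\ell\le n$. We take $\lambda=4$, which is allowed
since $\Delta\le1/2$, except in the proof of Theorem~\ref{thm:cert}(ii).

Appendix~\ref{app} proves the routine bounds
\begin{equation}\label{eq:Gamma}
\|\Gamma_1-\Id\|+\|\Gamma_w-\Id\|+\|\Gamma_w-\Id\|_{\infty\to\infty}\lesssim\frac1L,\qquad
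\|\Gamma_1-\Id\|_{\infty\to\infty}\lesssim\frac{\log s}L ,
\end{equation}
\begin{equation}\label{eq:sup}
\|\Phi_\omega\gamma\|_\infty\lesssim\frac{|\gamma|_\infty}N\max_{v\in\{\omega,\vartheta\omega\}}
\Bigl(|v|_1+\min\Bigl\{\frac{|\nabla v|_1\log s}\Delta,\frac{|\nabla^2v|_1}{\Delta^2}\Bigr\}\Bigr).
\end{equation}
So \eqref{eq:hermite} has the two solutions $\eta_D=\Phi_1\gamma_D$ and $\eta_w=\Phi_w\gamma_w$,
where $\gamma_D=\Gamma_1^{-1}\gamma_0$ and $\gamma_w=\Gamma_w^{-1}\gamma_0$. With
$\eta_0=\Phi_1\gamma_0=U\sigma/N$, we obtain
\begin{equation}\label{eq:etaD}
|\gamma_D-\gamma_0|_2\lesssim\frac{\sqrt s}L,\qquad
\|\eta_D-\eta_0\|_2\lesssim\frac1L\sqrt{\frac sN},\qquad
\|\eta_D\|_2^2=\frac sN\bigl(1+O(1/L)\bigr).
\end{equation}
Since $\eta_D$ lies in the range of $V$, every solution $\eta$ of \eqref{eq:hermite} satisfies
\begin{equation}\label{eq:pyth}
\exc(\eta)=\|\eta-\eta_D\|_2^2/\|\eta_D\|_2^2 .
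\end{equation}

The lower bounds rest on two lemmas, proved in Sections~\ref{sec:obs} and~\ref{sec:flat}. The
first forces a large norm on every matrix that represents $1-|\eta|^2$. The second says that
$\LS$ cannot have a large norm and remain positive semidefinite.

\begin{lemma}\label{lem:obs}
For each $0<\varepsilon<1$ there are $C'_\varepsilon,c'_\varepsilon>0$ with the following
property. If $s,L\ge C'_\varepsilon$ and $s\Delta\le1/2$, there is a $\Delta$-separated positive
measure with $s$ atoms such that, for every polynomial $\eta$ with spectrum in $\Omega$ and every
matrix $G$,
\[
\|\eta-\eta_D\|_2\le(1-\varepsilon)\sqrt{\frac s{NL}}\quad\text{and}\quad\T(G)=1-|\eta|^2
\qquad\Longrightarrow\qquad \|G\|\ge c'_\varepsilon\frac s{NL}.
\]
\end{lemma}

\begin{lemma}\label{lem:flat}
If $\LS\succeq0$, then $\|\LS\|\lesssim1/N$.
\end{lemma}

For the upper bounds we first represent a polynomial by a small matrix, ignoring the kernel. The
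next lemma, proved in Section~\ref{sec:lift}, then restores the kernel at the cost of a constant.

\begin{lemma}\label{lem:lift}
Let $p=\T(X)$ be real, with $p=p'=0$ on $S$. There is a Hermitian matrix $X'$ with $\T(X')=p$,
$X'U=0$, $\|X'\|\lesssim\|X\|$ and $\|X'\|_F\lesssim\|X\|_F$.
\end{lemma}

For a polynomial $p$ of degree at most $2n$, with coefficients $p_d$, define the norms
\[
\|p\|_W=\min_{\T(X)=p}\|X\|_F=\Bigl(\sum_{|d|<N}\frac{|p_d|^2}{N-|d|}\Bigr)^{1/2},\qquad
\nu(p)=N\min_{\T(X)=p}\|X\| .
\]
Both are invariant under complex conjugation. We estimate them in Sections~\ref{sec:frob}
and~\ref{sec:prod}.

\begin{lemma}\label{lem:frob}
We have $\|\perr\|_W\lesssim(s+\sqrt{s\log L})/(NL)$.
\end{lemma}

\begin{lemma}\label{lem:prod}
Let $f=\Phi_w\gamma$ and $\tilde f=\Phi_w\tilde\gamma$. Let $h$ have its spectrum in the top
$2\ell$ frequencies of $\Omega$, or in the bottom $2\ell$. Then
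\begin{enumerate}
\item[(a)] $\nu(\tilde f\bar f)\lesssim|\gamma|_\infty|\tilde\gamma|_\infty$;
\item[(b)] $\nu(|f|^2-q)\lesssim|\gamma-\gamma_0|_\infty+L^{-1/2}$, provided that
$|\gamma-\gamma_0|_\infty\le1$;
\item[(c)] $\nu(|h|^2)\lesssim\|h\|_\infty^2$ and $\nu(h\bar f)\lesssim\|h\|_\infty|\gamma|_\infty$.
\end{enumerate}
\end{lemma}

\subsection{Upper bounds}

The polynomial $q^\perp$ vanishes to second order on $S$. It is positive elsewhere, because any
$s+1\le N$ distinct vectors $\psi(\theta)$ are independent. Let $p$ be real with $p=p'=0$ on
$S$. Lemma~\ref{lem:lift}, applied to $p-q^\perp$, gives a Hermitian $G$ with
\begin{equation}\label{eq:principle}
\T(G)=p,\qquad GU=0,\qquad \|NG-P^\perp\|\lesssim\nu(p-q^\perp).
\end{equation}
If $\|NG-P^\perp\|\le1/3$, then $G\succeq0$ has rank $N-s$ and
$\lambda_1(G)/\lambda_{N-s}(G)\le2$, and $p\ge\frac23q^\perp>0$ outside $S$.

\paragraph{Theorem~\ref{thm:LS}(i).}
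The polynomial $\perr$ is real and vanishes to second order on $S$. By Lemma~\ref{lem:lift},
problem \eqref{eq:LS} is feasible and $\|\Xc\|_F\lesssim\|\perr\|_W$. The minimizer is unique, so
it is Hermitian and equals $P^\perp\Xc P^\perp$. Lemma~\ref{lem:frob} gives the stated bound,
which is at most $1/3$ when $L\ge Cs$.

\paragraph{The two edges.}
Define
\[
h_\pm=\Phi_{w^\pm}\gamma_D,\qquad \gamma_\pm=\Gamma_w^{-1}V^*h_\pm,\qquad
g_\pm=h_\pm-\Phi_w\gamma_\pm .
\]
Then $V^*g_\pm=0$. The polynomial $\eta_D-g_+-g_-$ lies in the range of $\Phi_w$ and satisfies
\eqref{eq:hermite}. Hence
\begin{equation}\label{eq:split}
\eta_D=\eta_w+g_++g_- .
\end{equation}
Each $h_\pm$ has its spectrum in an interval $J$ of $2\ell$ frequencies, and
$\|U_J\|^2\le(1+4\lambda)/\Delta$ by \eqref{eq:sieve}. With \eqref{eq:etaD} this gives
$\|h_\pm\|_2^2\le(1+4\lambda)(1+O(1/L))\,s/(NL)$. It also gives
$\|\Phi_w\gamma_\pm\|_2\lesssim N^{-1/2}|V^*h_\pm|_2\lesssim L^{-1/2}\|h_\pm\|_2$. Therefore
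\begin{equation}\label{eq:g2}
\|g_\pm\|_2^2\le(1+4\lambda)\bigl(1+O(L^{-1/2})\bigr)\frac s{NL}.
\end{equation}
By \eqref{eq:Gamma} we have $|\gamma_w-\gamma_0|_\infty\lesssim1/L$, so
Lemma~\ref{lem:prod}(b) gives
\begin{equation}\label{eq:main}
\nu(1-|\eta_w|^2-q^\perp)\lesssim L^{-1/2}.
\end{equation}

Suppose in addition that $\delta=(\log s)/L$ is below a small constant. Then
$|\gamma_D|_\infty\le2$ by \eqref{eq:Gamma}. The sequences $\vartheta^pw^\pm$, $p\le2$, have
$\ell^1$ norm $O(\ell)$ and total variation $O(1)$. Applying \eqref{eq:sup} with
$\omega=w^\pm$ and $\omega=\vartheta w^\pm$ gives $\|h_\pm\|_\infty+|V^*h_\pm|_\infty\lesssim\delta$.
Thus $|\gamma_\pm|_\infty\lesssim\delta$, and parts (a) and (c) of Lemma~\ref{lem:prod} yield
\begin{equation}\label{eq:cross}
\nu(g_\pm\bar\eta_w)\lesssim\delta,\qquad \nu(|g_\pm|^2)\lesssim\delta^2 .
\end{equation}
The only term of $|\eta_D|^2$ that these bounds miss is $2\re(g_+\bar g_-)$, which couples the
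two edges of the band.

\paragraph{Theorem~\ref{thm:gram}(i).}
We absorb that term into one square. With $g=g_+-g_-$, identity \eqref{eq:split} gives
\[
p:=1-|\eta_D|^2-|g|^2=1-|\eta_w|^2-2\re\bigl((g_++g_-)\bar\eta_w\bigr)-2|g_+|^2-2|g_-|^2 .
\]
This polynomial vanishes to second order on $S$, and $\nu(p-q^\perp)\lesssim\delta+L^{-1/2}$ by
\eqref{eq:main} and \eqref{eq:cross}. Let $G'$ be the matrix given by \eqref{eq:principle}. For
$L\ge C\log s$ we have $\|NG'-P^\perp\|\le1/3$. Since $U^*g=0$, the matrix $G'+gg^*$ is a Gram
matrix for $\eta_D$ of rank $N-s$, with condition number at most $2+\frac32N\|g\|_2^2$. We
conclude by \eqref{eq:g2}.

\paragraph{Theorem~\ref{thm:cert}(i).}
Take $\eta=\eta_w$. The Gram matrix comes from \eqref{eq:principle} and \eqref{eq:main}. The
bound on $\exc(\eta_w)$ follows from \eqref{eq:etaD}, \eqref{eq:pyth}, \eqref{eq:split} and
\eqref{eq:g2}. None of these uses the smallness of $\delta$.

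\paragraph{Theorem~\ref{thm:cert}(ii).}
If $1/\Delta<64/\varepsilon$, then $s<64/\varepsilon$. In this case the Gram matrix $G$ of
Theorem~\ref{thm:gram}(i) satisfies $\|NG-P^\perp\|\le1/3$ for $L\ge C_\varepsilon\log s$, and
we take $\eta=\eta_D$.

Otherwise take $\lambda=\varepsilon/8$ and remove only one edge: let
$\eta=\eta_D-g_+=\eta_w+g_-$. It satisfies \eqref{eq:hermite}. By \eqref{eq:main} and
\eqref{eq:cross}, $\nu(1-|\eta|^2-q^\perp)\lesssim\delta+L^{-1/2}$. So, for
$L\ge C_\varepsilon\log s$, it is a certificate with $\kappa(\eta)\le2$. By \eqref{eq:etaD},
\eqref{eq:pyth} and \eqref{eq:g2},
\[
\exc(\eta)\le(1+\varepsilon/2)\bigl(1+O(L^{-1/2})\bigr)/L\le(1+\varepsilon)/L .
\]

\subsection{Lower bounds}

\paragraph{Theorem~\ref{thm:LS}(ii).}
The hypotheses imply $s\ge L\ge C$. Lemma~\ref{lem:obs}, with $\varepsilon=1/2$ and
$\eta=\eta_D$, gives a positive measure with
$N\|\LS\|\ge c'_{1/2}\,s/L\ge c'_{1/2}/c$. For small $c$, Lemma~\ref{lem:flat} shows that the
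Hermitian matrix $\LS$ is not positive semidefinite.

\paragraph{Theorem~\ref{thm:cert}(iii).}
Since $\kappa\ge1$, we may assume $s\ge C'_{\varepsilon/4}$ by decreasing $c_\varepsilon$. Take
the measure given by Lemma~\ref{lem:obs} for $\varepsilon/4$. Its signs equal $1$, so $\eta_D$
is real, by uniqueness of the least energy solution. If $\eta$ is a certificate, then $\re\eta$
has a maximum at each atom and so satisfies \eqref{eq:hermite}. Hence
$\re\langle\eta-\eta_D,\eta_D\rangle=0$, and \eqref{eq:pyth} holds for $\eta$.

If $\exc(\eta)\le(1-\varepsilon)/L$ and $L\ge C_\varepsilon$, then \eqref{eq:etaD} gives
$\|\eta-\eta_D\|_2^2\le(1-\varepsilon/4)^2s/(NL)$. So every Gram matrix $G$ for $\eta$ has
$\lambda_1(G)\ge c'_{\varepsilon/4}\,s/(NL)$. On the other hand $\tr G=\int(1-|\eta|^2)\le1$, so
$\lambda_{N-s}(G)\le1/(N-s)\le2/N$. The claim follows.

\paragraph{Theorem~\ref{thm:gram}(ii).}
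Apply Theorem~\ref{thm:cert}(iii) with $\varepsilon=1/2$ to the certificate $\eta_D$, and use
$\kappa\ge1$.\qed

\section{Proof of Lemma~\ref{lem:obs}}\label{sec:obs}

We choose the atoms so that the coefficients of $\eta_D$ have a peak just inside each edge of the
band, of energy about $s/(NL)$. A matrix of small norm can exist only if, at each point of an
interval, one of the two peaks is nearly cancelled. This costs the energy of a whole peak.

Let $M\ge1$ be large in terms of $\varepsilon$, and let $s$ and $L$ be large in terms of $M$ and
$\varepsilon$. In this section $i$ is an integer index.

\subsection{The measure}

Put
\[
t=\Bigl\lceil\frac M{s\Delta}\Bigr\rceil,\qquad
\Delta'=\frac{\lceil(n-t)\Delta\rceil}{n-t},\qquad \beta=s\Delta',\qquad \rho=1-\frac1{Mt}.
\]
We have $t\le2M/(s\Delta)\le n/2$. Hence $\Delta\le\Delta'\le(1+6/L)\Delta\le2\Delta$, and
\begin{equation}\label{eq:param}
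\beta\le1,\qquad M\le t\beta\le4M,\qquad \rho^{2n}\le e^{-sL/(3M^2)}\le e^{-L}.
\end{equation}
Take $\tau_j=(j-1)\Delta'$ and $\sigma_j=1$ for $1\le j\le s$. Since $\beta\le1$, these points
are $\Delta$-separated on the circle. Since $(n-t)\tau_j$ is an integer, the real polynomial
$\eta_0$ has coefficients
\begin{equation}\label{eq:coef}
(\eta_0)_{n-i}=\frac1N\sum_je((i-t)\tau_j),\qquad 0\le i\le2n .
\end{equation}

\subsection{A test for the two edges}

Let $\eta$ have coefficients $x_k$. With $\zeta=\rho\,e(-\theta)$, define
\[
A_+(\theta)=\sum_{i=0}^{2n}x_{n-i}\,\zeta^i,\qquad
A_-(\theta)=\sum_{i=0}^{2n}\overline{x_{-n+i}}\,\zeta^i .
\]
For any matrix $X$, the number $\sum_{k,l}X_{kl}\zeta^{n-k}\zeta^{n+l}$ depends only on the sums
along the diagonals of $X$, that is, only on $\T(X)$. It is therefore the same for $G$ and for
$\Id/N-xx^*$:
\[
\sum_{k,l}G_{kl}\,\zeta^{n-k}\zeta^{n+l}=\zeta^{2n}-A_+(\theta)A_-(\theta).
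\]
The two geometric vectors on the left have squared norm at most $1/(1-\rho)=Mt$. Thus
\begin{equation}\label{eq:test}
|A_+(\theta)A_-(\theta)|\le Mt\,\|G\|+e^{-L}\qquad\text{for every }\theta .
\end{equation}

For $\eta=\eta_0$ the functions $A_+$ and $A_-$ coincide. Call their common value $A_0$. For
general $\eta$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_\pm\|A_\pm-A_0\|_2^2=\sum_k|x_k-(\eta_0)_k|^2\bigl(\rho^{2(n-k)}+\rho^{2(n+k)}\bigr)
\le(1+e^{-L})\|\eta-\eta_0\|_2^2 .
\end{equation}

\subsection{The profile of a peak}

We compare $A_0$ with $\chi(\theta)=(N\Delta')^{-1}e(-t\theta)\mathbf 1_{[0,\beta)}(\theta)$. We
have $\chi=\sum_{i\in\mathbb Z}\chi_ie(-i\theta)$ in $L^2$, where
\[
\chi_i=\frac1{N\Delta'}\int_0^\beta e((i-t)\theta)\,d\theta,\qquad
\|\chi\|_2^2=\frac\beta{(N\Delta')^2}=\frac{s^2}{\beta N^2}=\frac s{NL}\bigl(1+O(1/L)\bigr).
\]
The sum \eqref{eq:coef} is a Riemann sum for $\chi_i$, with error at most $\pi|i-t|\beta/N$. By
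\eqref{eq:param},
\[
\sum_{i=0}^{2n}\rho^{2i}\,|(\eta_0)_{n-i}-\chi_i|^2\lesssim\frac{(Mt)^3\beta^2}{N^2}
\lesssim\frac{M^6}{s^2}\|\chi\|_2^2 .
\]
For $0\le i\le2t$ we have $1-\rho^i\le2/M$. For all other $i$ we have $|i-t|>t$, and we use
$|\chi_i|\le(\pi N\Delta'|i-t|)^{-1}$. This gives
\[
\sum_{i\in\mathbb Z}\bigl(1-\rho^i\mathbf 1_{0\le i\le2n}\bigr)^2|\chi_i|^2
\le\Bigl(\frac4{M^2}+\frac2{\pi^2t\beta}\Bigr)\|\chi\|_2^2\lesssim\frac1M\|\chi\|_2^2 .
\]
The last two bounds show that $\|A_0-\chi\|_2\lesssim(M^{-1/2}+M^3/s)\|\chi\|_2$.

The hypothesis on $\eta$ and \eqref{eq:etaD} give
$\|\eta-\eta_0\|_2\le(1-\varepsilon+O(L^{-1/2}))\|\chi\|_2$. We insert this in \eqref{eq:pars}
and use the triangle inequality in $L^2\oplus L^2$. By the choice of $M$, $s$ and $L$,
\[
\|A_+-\chi\|_2^2+\|A_--\chi\|_2^2\le(1-\varepsilon/2)^2\|\chi\|_2^2 .
\]
So there is a point $\theta\in[0,\beta)$ at which
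$|A_+-\chi|^2+|A_--\chi|^2\le(1-\varepsilon/2)^2|\chi|^2$. At this point both $|A_+|$ and
$|A_-|$ are at least $\varepsilon/(2N\Delta')\ge\varepsilon/(4L)$. Finally \eqref{eq:test} and
$Mt\le2M^2/(s\Delta)$ give
\[
\|G\|\ge\frac1{Mt}\Bigl(\frac{\varepsilon^2}{16L^2}-e^{-L}\Bigr)
\ge\frac{\varepsilon^2}{64M^2}\cdot\frac s{NL}.
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:flat}}\label{sec:flat}

The least norm solution in \eqref{eq:LS} lies in the range of the adjoint of
$X\mapsto\T(P^\perp XP^\perp)$. The range of the adjoint of $\T$ is the space of Toeplitz
matrices. Hence $\LS=P^\perp AP^\perp$ with $A$ Toeplitz.

Let $f$ vanish on $S$, and let both $f$ and $Z^df$ have spectrum in $\Omega$. Then $Z^df$ also
vanishes on $S$, so
\[
(Z^df)^*\LS(Z^df)=(Z^df)^*A(Z^df)=f^*Af=f^*\LS f .
\]
Suppose that this holds for at least $n/2$ values of $d$. Write $\LS=\sum_rg_rg_r^*$. Summing
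over these $d$ and using Parseval's identity, we get
\begin{equation}\label{eq:flat}
\frac n2\,f^*\LS f\le\sum_r\sum_{d\in\mathbb Z}|\langle Z^df,g_r\rangle|^2
=\int_0^1|f|^2\bigl(1-|\eta_D|^2\bigr)\le\|f\|_2^2 .
\end{equation}

Now let $f$ be any vector with $U^*f=0$, and let $f_+$ be its part with frequencies $k\ge0$. Put
$J=\{|k|\le n/2\}$ and $u=U_J(U_J^*U_J)^{-1}U^*f_+$. Then $u=f_+$ on $S$, and
$\|u\|_2\lesssim\|f\|_2$ by \eqref{eq:sieve}. The polynomials $f_+-u$ and $f-f_++u$ vanish on
$S$. Their spectra lie in $[-n/2,n]$ and $[-n,n/2]$, so \eqref{eq:flat} applies to each. Their
sum is $f$ and $\LS\succeq0$, so $f^*\LS f\lesssim\|f\|_2^2/N$. Since $\LS U=0$, the lemma
follows.\qed

\section{Proof of Lemma~\ref{lem:lift}}\label{sec:lift}

We correct $X$ by matrices of the form $HK^*-(ZH)(ZK)^*$, which $\T$ maps to zero. In this
section $\|\cdot\|_\bullet$ is either the operator norm or the Frobenius norm.

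\subsection{A smooth dual basis}

Let $v_k=1-|k|/n$ on $\Omega$, and put $B=U^*\diag(v)U$ and $K=\diag(v)UB^{-1}$. By
\eqref{eq:abel} in the appendix, $B\succeq(n-2/\Delta)\Id$. Therefore
\[
U^*K=\Id,\qquad U^*ZK=\Lambda,\qquad \|B^{-1}\|\lesssim1/N,\qquad \|K\|\lesssim N^{-1/2}.
\]
The columns of $ZK$ have spectrum in $\Omega$, because $v_n=0$.

Let $R=K\Lambda-ZK$. The identity $Z\diag(v)U=\diag(v-\nabla v)U\Lambda$ shows that
\[
R=K(\Lambda-B\Lambda B^{-1})+\diag(\nabla v)U\Lambda B^{-1}.
\]
We have $U^*R=0$ and $(\Id-KU^*)K=0$. Hence
$R=(\Id-KU^*)\diag(\nabla v)U\Lambda B^{-1}$. Since $|\nabla v|_\infty\le1/n$, we obtain
$\|R\|\lesssim N^{-3/2}$.

\subsection{Correction on one side}

Let $Y=XU$. Its $j$th column is a polynomial $y_j$ with $y_j(\tau_j)=p(\tau_j)=0$. So
$h_j=y_j/(1-\bar z_jz)$ is a polynomial with spectrum in $[-n,n-1]$. The matrix
$H=[h_1,\dots,h_s]$ satisfies
\[
H-ZH\Lambda^*=Y,\qquad \sum_{d=0}^{N-1}Z^dY(\Lambda^*)^d=H-Z^NH(\Lambda^*)^N .
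\]
The rows of $Z^NH$ indexed by $\Omega$ vanish. Restricting the second identity to these rows
gives $\|H\|_\bullet\le N\|Y\|_\bullet$. Define
\[
E(X)=HK^*-(ZH)(ZK)^*=YK^*+ZHR^* .
\]
Then $\T(E(X))=0$ and $E(X)U=H-ZH\Lambda^*=XU$. Moreover
\[
\|E(X)\|_\bullet\le(\|K\|+N\|R\|)\,\|U\|\,\|X\|_\bullet\lesssim\|X\|_\bullet .
\]

\subsection{Correction on both sides}

Put $X_1=(X-E(X))^*$, so that $\T(X_1)=p$ and $U^*X_1=0$. We repeat the construction with $X_1$
in place of $X$. Now each $y_j=X_1\psi(\tau_j)$ vanishes on all of $S$, and
\[
0=p'(\tau_j)=\psi'(\tau_j)^*X_1\psi(\tau_j)+\psi(\tau_j)^*X_1\psi'(\tau_j)=y_j'(\tau_j).
\]
Thus each $h_j$ vanishes on all of $S$, and $U^*E(X_1)=0$. The matrix $X_2=X_1-E(X_1)$ satisfies
$X_2U=0$, $U^*X_2=0$, $\T(X_2)=p$ and $\|X_2\|_\bullet\lesssim\|X\|_\bullet$. We take
$X'=(X_2+X_2^*)/2$.\qed

\section{Proof of Lemma~\ref{lem:frob}}\label{sec:frob}

We have $\perr=q-|\eta_D|^2=\T(P/N-\eta_D\eta_D^*)$, and
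\[
\frac PN-\eta_D\eta_D^*=\frac1N\Bigl(P-\frac{UU^*}N\Bigr)+(\eta_0\eta_0^*-\eta_D\eta_D^*)
-\frac1{N^2}\sum_{j\ne j'}\sigma_j\bar\sigma_{j'}\psi(\tau_j)\psi(\tau_{j'})^* .
\]
The first matrix on the right has rank at most $s$, so its Frobenius norm is at most
$\sqrt s/(NL)$ by \eqref{eq:sieve}. The second has Frobenius norm $O(s/(NL))$ by
\eqref{eq:etaD}.

The sum over $j\ne j'$ is Hermitian. For $1\le m\le N$, the coefficient of its image under $\T$
at frequency $N-m$ is
\[
y_m=\sum_{j\ne j'}\sigma_j\bar\sigma_{j'}(z_jz_{j'})^{-n}\,\frac{z_j^m-z_{j'}^m}{z_j-z_{j'}} .
\]
Each quotient is a sum of $m$ unimodular numbers, so $|y_m|\le ms^2$. We can also write
\[
y_m=\sum_jb_jz_j^m,\qquad
b_j=\sum_{j'}(\sigma_j\bar\sigma_{j'}+\bar\sigma_j\sigma_{j'})(z_jz_{j'})^{-n}Q_{jj'},
\]
and $|b|_2\le2\sqrt s\,\|Q\|\le\sqrt s/\Delta$.

Put $m_0=1/(s\Delta)\ge1$. The first bound gives $\sum_{m\le m_0}|y_m|^2/m\le s^2/\Delta^2$. For
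$x=2^rm_0$ with $r\ge0$, the second bound and \eqref{eq:sieve} give
\[
\sum_{x<m\le2x}\frac{|y_m|^2}m\le\Bigl(2+\frac1{x\Delta}\Bigr)\frac s{\Delta^2}
=(2+2^{-r}s)\frac s{\Delta^2}.
\]
The range $m_0<m\le N$ is covered by $O(\log(sL))$ such blocks. Hence
$\sum_{m\le N}|y_m|^2/m\lesssim(s^2+s\log L)/\Delta^2$. The third matrix therefore contributes
$O\bigl((s+\sqrt{s\log L})/(N^2\Delta)\bigr)$ to $\|\perr\|_W$, as required.\qed

\section{Proof of Lemma~\ref{lem:prod}}\label{sec:prod}

\subsection{Two smooth factors}

Write $\gamma=(a,b)$ and $f=\sum_jf_j$, where $f_j$ is the $j$th column of
\[
F=\frac1N\bigl(\diag(w)U\diag(a)+\diag(\vartheta w)U\diag(b)\bigr).
\]
The polynomials $f_j^\flat=(1-\bar z_jz)f_j$ are the columns of the matrix $F^\flat$ obtained by
replacing $w$ and $\vartheta w$ by $\nabla w$ and $\nabla(\vartheta w)$. These two sequences are
supported in $\Omega$. They are $O(1/\ell)$ on two intervals of length $O(\ell)$ and $O(1/N)$
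elsewhere. By \eqref{eq:sieve},
\[
\|F\|\lesssim|\gamma|_\infty N^{-1/2},\qquad \|F^\flat\|\lesssim|\gamma|_\infty\sqrt\Delta/N .
\]
For $|z|=1$ we have
$1-\bar z_jz_{j'}=(1-\bar z_jz)+\bar z_jz\,\overline{(1-\bar z_{j'}z)}$. So, for $j\ne j'$,
\[
f_j\overline{f_{j'}}=\frac{z_j}{z_j-z_{j'}}
\Bigl(f_j^\flat\,\overline{f_{j'}}+(f_j-f_j^\flat)\,\overline{f_{j'}^\flat}\Bigr).
\]
Summing over all pairs gives $|f|^2=\T(FF^*+X)$, where
\[
X=F^\flat\Lambda QF^*+(F-F^\flat)\Lambda Q(F^\flat)^*,\qquad
\|X\|\lesssim\frac{|\gamma|_\infty^2}{N\sqrt L}.
\]
In particular $\nu(|f|^2)\lesssim|\gamma|_\infty^2$. Part (a) follows by polarization, after
scaling $\gamma$ and $\tilde\gamma$ to have $|\gamma|_\infty=|\tilde\gamma|_\infty=1$.

For (b), note that $\|\diag(1-w)U\|\lesssim\Delta^{-1/2}$ by \eqref{eq:sieve}. Hence
\[
\bigl\|F-U\diag(\sigma)/N\bigr\|\lesssim N^{-1/2}\bigl(|\gamma-\gamma_0|_\infty+L^{-1/2}\bigr).
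\]
With the last bound in \eqref{eq:sieve}, this gives
$\|NFF^*-P\|\lesssim|\gamma-\gamma_0|_\infty+L^{-1/2}$. Since $|f|^2-q=\T(FF^*-P/N+X)$, part (b)
follows.

\subsection{One factor at an edge}

Let $u,v$ be polynomials, and let $D$ be a finite set of integers such that $Z^du$ and $Z^dv$
have spectrum in $\Omega$ for all $d\in D$. Then
\begin{equation}\label{eq:avg}
X=\frac1{|D|}\sum_{d\in D}(Z^du)(Z^dv)^*\qquad\text{satisfies}\qquad
\T(X)=u\bar v,\quad \|X\|\le\frac{\|u\|_\infty\|v\|_\infty}{|D|}.
\end{equation}
The norm bound follows from Cauchy--Schwarz and
$\sum_{d}|\langle x,Z^du\rangle|^2\le\|u\|_\infty^2\|x\|_2^2$. For $u=v=h$ there are at least
$N/2$ admissible shifts, which proves the first half of (c).

For the second half, suppose that $h$ lies at the top edge. The other case is its mirror image
under $k\mapsto-k$. For $m=\ell,2\ell,4\ell,\dots$, let $\varphi_m$ be the piecewise linear
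function of $n+k$ that equals $1$ at $m$ and vanishes outside $(m/2,2m)$. These functions sum to
$1$ on the support of $w$. So $f=\sum_mf^{(m)}$ with $f^{(m)}=\Phi_{w\varphi_m}\gamma$, and only
$m<4n$ occur.

The sequences $v=w\varphi_m$ and $v=\vartheta w\varphi_m$ satisfy $|v|_1\lesssim m$ and
$|\nabla^2v|_1\lesssim1/\ell$, by the Leibniz rule. By \eqref{eq:sup},
\[
\|f^{(m)}\|_\infty\lesssim\frac{|\gamma|_\infty}N\Bigl(m+\frac1{\ell\Delta^2}\Bigr)
\lesssim\frac mN|\gamma|_\infty .
\]
Apply \eqref{eq:avg} to $h$ and $f^{(m)}$ with the $m/8$ shifts $-m/4\le d<-m/8$. They are
admissible, because $m/4+2\ell\le2n$ and $f^{(m)}$ has no frequency below $-n+m/2$. We get
matrices $X_m$ with
\[
\T(X_m)=h\,\overline{f^{(m)}},\qquad \|X_m\|\lesssim\|h\|_\infty|\gamma|_\infty/N .
\]
The entry $(k,l)$ of $X_m$ vanishes unless $m/8<n-k<3m$ and $m/4<n+l<2m$. Each row is thus used
by at most five of the $X_m$, and each column by at most three. By Cauchy--Schwarz,
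$\|\sum_mX_m\|\le\sqrt{15}\max_m\|X_m\|$. This completes the proof of (c).\qed

\appendix
\section{Auxiliary estimates}\label{app}

Let $v$ be a real sequence on $\Omega$, and let $v(\theta)=\sum_kv_ke(k\theta)$. Writing
$v=\sum_{k\in\Omega}(\nabla v)_k\mathbf 1_{[k,n]}$ and applying \eqref{eq:sieve} to each interval
gives
\begin{equation}\label{eq:abel}
\Bigl\|U^*\diag(v)U-\Bigl(\sum_kv_k\Bigr)\Id\Bigr\|\le\frac{|\nabla v|_1}\Delta .
\end{equation}

Let $|\theta|$ denote the distance to $\mathbb Z$. Multiplying $v(\theta)$ by $(1-e(\theta))^r$
shows that $|v(\theta)|\le|\nabla^rv|_1/(4|\theta|)^r$ for $r=1,2$. For a given $\theta$, at most
one atom is at distance less than $\Delta/2$. Among the others, the $m$th closest on either side
is at distance at least $(m-\frac12)\Delta$. Therefore
\begin{equation}\label{eq:tails}
\sum_{j:\,|\theta-\tau_j|\ge\Delta/2}|v(\theta-\tau_j)|\lesssim
\min\Bigl\{\frac{|\nabla v|_1\log s}\Delta,\frac{|\nabla^2v|_1}{\Delta^2}\Bigr\}.
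\end{equation}
For $\gamma=(a,b)$ we have
$N(\Phi_\omega\gamma)(\theta)=\sum_j\bigl(a_j\,\omega(\theta-\tau_j)+b_j\,(\vartheta\omega)(\theta-\tau_j)\bigr)$.
We bound the term of the nearby atom, if there is one, using $|v(\theta)|\le|v|_1$, and the rest
using \eqref{eq:tails}. This proves \eqref{eq:sup}.

The four blocks of $\Gamma_\omega$ are $N^{-1}U^*\diag(v)U$ with $v=\vartheta^p\omega$ and
$p=0,1,1,2$. Their entries are $v(\tau_j-\tau_{j'})/N$. Let $\omega=1$ or $\omega=w$. Then
$N^{-1}\sum_kv_k$ vanishes for $p=1$ and equals $1+O(1/L)$ for $p=0,2$. In all these cases
$|\nabla v|_1\lesssim1$. For $\omega=w$ we also have $|\nabla^2v|_1\lesssim1/\ell\lesssim\Delta$.
Now \eqref{eq:abel} gives the operator norm bounds in \eqref{eq:Gamma}, and \eqref{eq:tails} at
$\theta=\tau_j$ gives the bounds on the row sums.

\end{document}
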